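# A short proof of the sparseness and oracle properties of SPARSEVA

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive SPARSEVA estimates a sparse parameter vector by minimizing a weighted ℓ₁ norm over a level set of the least-squares cost. Rojas, Tóth and Hjalmarsson characterized the tunings for which it is consistent and recovers the true support, and they deduced an oracle property. Their proof of support recovery is a long analysis of the optimality conditions. We prove these results under the same assumptions using convexity and the triangle inequality: if a feasible point has a spurious non-zero entry, a small step toward an explicit feasible point lowers its cost. The argument also gives the limiting probability of support recovery under the AIC tuning, and it carries over to rational models. For those models we show that the oracle property gives Cramér–Rao efficiency after a small change in the re-estimation step, and in general not without it.**

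## I. Introduction

Model structures in system identification often contain more parameters than the system requires [1]. One would then like the data to reveal which parameters are zero, and to estimate the others as accurately as if this had been known in advance. The LASSO [2] and its adaptive version [3] pursue this goal by convex optimization.

SPARSEVA, introduced by Rojas and Hjalmarsson [4], minimizes the ℓ₁ norm over the parameters whose cost is within a factor $1+\varepsilon_N$ of the least-squares minimum. Its asymptotic theory is due to Rojas, Tóth and Hjalmarsson [5]. The estimator is consistent exactly when $\varepsilon_N\to0$. In that case its adaptive version recovers the true support exactly when $N\varepsilon_N\to\infty$, and re-estimation then gives the oracle property.

The difficult step is support recovery, [5, Theorem 5.2]. Its proof starts from the subdifferential optimality conditions and partitions the inverse Gram matrix into nine blocks. It then eliminates variables by Schur complements, bounds the Lagrange multiplier from both sides, and compares the resulting terms through eigenvalue inequalities.

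We know of no simpler proof in the literature. The oracle theorem for the adaptive LASSO [3] does not supply one, because the equivalent penalty parameter is data dependent and the estimator here is not $\sqrt N$-consistent. The later analysis of SPARSEVA in [6] also uses the multiplier, and it bounds the estimation error without identifying the support. Related estimators that minimize the ℓ₀ "norm" over a data-dependent set are studied in [7], [8]. For those, the objective itself excludes superfluous entries once the true parameter is feasible.

Our contribution is to replace the analysis of the optimality conditions by one comparison of two feasible points. It is standard to compare an ℓ₁ minimizer with the true parameter, splitting the cost on and off the support [9]. This shows that the spurious entries are small. To show that they vanish, we move toward a point slightly *beyond* the true parameter, at which a spurious entry has the opposite sign. This use of an interior point is in the spirit of Robinson's error bound for convex constraints [10]. The complete proof of the main theorem is in Appendices A and B.

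Sections II–IV give the notation, the assumptions and the estimators. Section V states the results, Section VI presents an example concerning efficiency, and Section VII concludes. The proofs are in the appendices.

## II. Notation

The support of $x\in\mathbb R^n$ is $\mathrm{Supp}(x)=\{i:x_i\ne0\}$. Subvectors and submatrices are written $x_{\mathcal T}$ and $X_{\mathcal{TZ}}$, and $X_{\mathcal{TT}}^{-1}$ means $(X_{\mathcal{TT}})^{-1}$. We write $\mathcal B(z,a)=\{x:\|x-z\|_1\le a\}$. A minimum over the empty set is $+\infty$. For a stable filter, $\|F\|_\infty=\sup_{|z|=1}|F(z)|$.

Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. We write $X_N\asymp_p c_N$ if both $X_N/c_N$ and $c_N/X_N$ are $O_p(1)$.

## III. Problem setup

Let $\theta^{\rm o}\in\mathbb R^n\setminus\{0\}$ be the true parameter, let $\mathcal T$ be its support, and let $\mathcal Z$ be the complement of $\mathcal T$. Given data $Y_N\in\mathbb R^N$ and $\Phi_N\in\mathbb R^{N\times n}$, put

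$$V(\theta)=\frac1N\|Y_N-\Phi_N\theta\|_2^2,\qquad \Gamma_N=\frac1N\Phi_N^\top\Phi_N,$$

and let $\hat\theta^{\rm LS}$ minimize $V$. We adopt the three assumptions of [5, Section IV-A1]:

- **(A1)** $\Gamma_N\xrightarrow{p}\Gamma\succ0$.
- **(A2)** $V(\hat\theta^{\rm LS})\xrightarrow{p}\sigma^2>0$.
- **(A3)** $\sqrt N(\hat\theta^{\rm LS}-\theta^{\rm o})\xrightarrow{d}\mathcal N(0,\sigma^2M)$, with $M\succ0$.

In [5] it is also assumed that $Y_N-\Phi_N\theta^{\rm o}$ is Gaussian white noise. We will not need this.

## IV. Methods

### A. SPARSEVA

For a deterministic sequence $\varepsilon_N>0$, consider the problem

$$\min_\theta\ J(\theta):=\sum_{i=1}^n w_i|\theta_i|\qquad\text{s.t.}\quad V(\theta)\le(1+\varepsilon_N)V(\hat\theta^{\rm LS}).\tag{1}$$

SPARSEVA takes $w_i=1$. A-SPARSEVA takes $w_i=|\hat\theta_i^{\rm LS}|^{-\gamma}$, for any fixed $\gamma>0$, and its solution is denoted by $\hat\theta^{\rm A}$. If there are several minimizers, any measurable choice is allowed.

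The re-estimate $\hat\theta^{\rm RE}$ minimizes $V$ over the vectors that vanish outside $\mathrm{Supp}(\hat\theta^{\rm A})$. The oracle estimate $\hat\theta^{\rm or}$ minimizes $V$ over those that vanish outside $\mathcal T$.

### B. OE-SPARSEVA

Consider the system

$$y_t=\frac{B_{\rm o}(q)}{A_{\rm o}(q)}u_t+H_{\rm o}(q)e_t,$$

where $e_t$ is Gaussian white noise of variance $\sigma^2>0$. The rational filters $1/A_{\rm o}$, $H_{\rm o}$ and $1/H_{\rm o}$ are monic and stable, and all filters start at rest. The input is quasi-stationary and generated in open loop. That is, it is a bounded deterministic quasi-stationary sequence plus stably filtered i.i.d. noise, independent of $e$, with zero mean and finite fourth moment. Either component may be absent.

The vector $\theta^{\rm o}$ collects the coefficients of $A_{\rm o}$ and $B_{\rm o}$, so that $A_{\rm o}y_t-B_{\rm o}u_t=y_t-\varphi_t^\top\theta^{\rm o}$ with

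$$\varphi_t=[-y_{t-1}\ \cdots\ -y_{t-n_a}\ \ u_{t-1}\ \cdots\ u_{t-n_b}]^\top .$$

OE-SPARSEVA [5, Algorithm 2] fits a high-order ARX model and filters the data by its output polynomial $\hat A_{\rm HO}$. It then runs the Steiglitz–McBride iterations, which, as in [5], we assume to converge. Denote their limit by $(\hat A,\hat B)$. Finally, A-SPARSEVA with re-estimation is applied to the regression of $F_Ny_t$ on $F_N\varphi_t$, where $F_N=\hat A_{\rm HO}/\hat A$. Since the limit is a fixed point of the iterations, $\hat\theta^{\rm LS}$ for this regression is the coefficient vector of $(\hat A,\hat B)$.

Let $F_{\rm o}=1/(H_{\rm o}A_{\rm o})$. Let $\psi_t$ be the value of $F_{\rm o}\varphi_t$ when $e=0$, and put $\Psi=\lim N^{-1}\sum_{t\le N}\psi_t\psi_t^\top$. Then $\Psi/\sigma^2$ is the information matrix per sample. The proof in [5, Appendix F] takes two properties of the preliminary, non-sparse estimates as given. We take the same two as hypotheses:

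- **(S1)** $\|\hat A_{\rm HO}-1/H_{\rm o}\|_\infty\xrightarrow{p}0$.
- **(S2)** $\Psi\succ0$ and $\sqrt N(\hat\theta^{\rm LS}-\theta^{\rm o})\xrightarrow{d}\mathcal N(0,\sigma^2\Psi^{-1})$.

For conditions on the input and the ARX order that ensure (S1), see [11] and [12, Lemma 3.1]. For (S2), see [13].

## V. Main results

### A. SPARSEVA

The following statement combines Theorems 5.1–5.3 and Corollary 5.1 of [5].

**Theorem V.1 (Consistency, sparseness and oracle property):** Assume (A1)–(A3).

1. SPARSEVA and A-SPARSEVA are consistent in probability if and only if $\varepsilon_N\to0$. Their errors, and that of $\hat\theta^{\rm RE}$, are $O_p(N^{-1/2}+\sqrt{\varepsilon_N})$. If $\varepsilon_N\to0$ and $N\varepsilon_N\to\infty$, the error norms of the first two are $\asymp_p\sqrt{\varepsilon_N}$.

2. Let $\varepsilon_N\to0$. If $N\varepsilon_N\to\infty$, then $P\{\mathrm{Supp}(\hat\theta^{\rm A})=\mathcal T\}\to1$. If $\mathcal Z\neq\emptyset$, the converse also holds.

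3. If $\varepsilon_N\to0$ and $N\varepsilon_N\to\infty$, then $\hat\theta^{\rm RE}=\hat\theta^{\rm or}$ w.h.p., and
$$\sqrt N(\hat\theta^{\rm RE}-\theta^{\rm o})_{\mathcal T}\xrightarrow{d}\mathcal N(0,\Sigma),\qquad \Sigma=\sigma^2\,\Gamma_{\mathcal{TT}}^{-1}[\Gamma M\Gamma]_{\mathcal{TT}}\Gamma_{\mathcal{TT}}^{-1}.\tag{2}$$

*Proof:* See Appendix B. ∎

*Remark V.1:* For Gaussian regression with deterministic or ARX regressors, $M=\Gamma^{-1}$ and the information per sample is $\Gamma/\sigma^2$ [1]. Then $\Sigma=\sigma^2\Gamma_{\mathcal{TT}}^{-1}$ is the Cramér–Rao bound for known support, as stated in [5, Theorem 5.3]. More generally, $\hat\theta^{\rm RE}$ is efficient whenever $\hat\theta^{\rm or}$ is, and the latter is a premise of the proof in [5].

*Remark V.2:* The condition $\mathcal Z\ne\emptyset$ is also imposed in [5, Appendix C]. It cannot be dropped, since for $\mathcal Z=\emptyset$ consistency alone gives support recovery. Likewise, the "only if" in part 1 must refer to the estimates before re-estimation. Indeed, if $\mathcal Z=\emptyset$ and $\varepsilon_N$ is a small constant, then $\hat\theta^{\rm RE}=\hat\theta^{\rm LS}$ w.h.p.

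The same proof quantifies the failure of sparseness when $N\varepsilon_N$ has a finite limit.

**Corollary V.1 (Probability of support recovery):** Assume (A1)–(A3) with $M=\Gamma^{-1}$, and let $k=|\mathcal Z|\ge1$. If $N\varepsilon_N\to c\in(0,\infty)$, then

$$P\{\mathrm{Supp}(\hat\theta^{\rm A})=\mathcal T\}\to P\{\chi^2_k\le c\}.$$

*Proof:* See Appendix C. ∎

The AIC tuning $\varepsilon_N=2n/N$ corresponds to $c=2n$.

### B. OE-SPARSEVA

The next result is the counterpart of [5, Theorem 5.5].

**Theorem V.2 (Rational models):** Under (S1) and (S2), the regression of Section IV-B satisfies (A1)–(A3) with $M=\Psi^{-1}$. Hence all three parts of Theorem V.1 hold for OE-SPARSEVA.

Moreover, let $\Psi_N$ be the matrix $\Gamma_N$ computed with the simulated output $(\hat B/\hat A)u_t$ in place of $y_t$. If the re-estimation step minimizes $(\theta-\hat\theta^{\rm LS})^\top\Psi_N(\theta-\hat\theta^{\rm LS})$ instead of $V$, the covariance in (2) becomes the Cramér–Rao bound $\sigma^2\Psi_{\mathcal{TT}}^{-1}$.

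*Proof:* See Appendix D. ∎

*Remark V.3:* With the plain least-squares refit, OE-SPARSEVA has the oracle property in the sense that it coincides w.h.p. with the refit on the true support. If [5, Theorem 5.5(3)] is read as asserting that this refit also attains the Cramér–Rao bound, it needs a correction, as the next section shows. Weighting by an estimated information matrix, which is our remedy, is a standard device; see, e.g., [14].

## VI. Example

This section justifies Remark V.3 and is not used in the proofs. Assume (S1) and (S2). Let $\zeta\sim\mathcal N(0,\sigma^2\Psi^{-1})$, and write $K_X=X_{\mathcal{TT}}^{-1}X_{\mathcal{TZ}}$.

The matrix $\Sigma$ in (2) is the covariance of $\zeta_{\mathcal T}+K_\Gamma\zeta_{\mathcal Z}$. The vector $\zeta_{\mathcal T}+K_\Psi\zeta_{\mathcal Z}=\Psi_{\mathcal{TT}}^{-1}[\Psi\zeta]_{\mathcal T}$ has covariance $\sigma^2\Psi_{\mathcal{TT}}^{-1}$ and is uncorrelated with $\zeta_{\mathcal Z}$. Therefore $\Sigma$ attains the bound if and only if $K_\Gamma=K_\Psi$. With $\Delta=\Gamma-\Psi$, this condition reads

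$$\Delta_{\mathcal{TT}}K_\Psi=\Delta_{\mathcal{TZ}}.\tag{3}$$

Take $A_{\rm o}=1-\rho q^{-1}$ with $0<\rho<1$, $B_{\rm o}=q^{-1}$, $H_{\rm o}=1$ and a white input. Let $n_a=2$ and $n_b=1$, so that $\mathcal T=\{1,3\}$ and $\mathcal Z=\{2\}$. In terms of the AR(2) process $s_t=A_{\rm o}^{-2}u_t$,

$$\psi_t=[-s_{t-2},\ \ -s_{t-3},\ \ s_{t-1}-\rho s_{t-2}]^\top .$$

The vector $K_\Psi$ holds the coefficients of the stationary best linear predictor of the second entry from the other two. Autocovariances are invariant under time reversal, so the predictor of $s_{t-3}$ is $2\rho s_{t-2}-\rho^2s_{t-1}$. This gives $K_\Psi=[2\rho-\rho^3,\ \rho^2]^\top$.

By (9) in Appendix D, $\Delta_{11}>0$, $\Delta_{12}=\rho\Delta_{11}$ and $\Delta_{13}=0$. The first row of (3) thus requires $2\rho-\rho^3=\rho$, which is false. The plain refit is therefore not efficient in this example.

## VII. Conclusions

A-SPARSEVA recovers the true support because its feasible set lies between two small balls of comparable radii around the true parameter, while the weights of the zero entries diverge. Together with the fact that a non-zero solution lies on the boundary of that set, this yields the consistency, sparseness and oracle results of [5] without optimality conditions. The key lemma holds for any convex feasible set, so it may also be useful for non-quadratic costs.

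## Appendix A: Notation used in the proofs

Put

$$\xi=\hat\theta^{\rm LS}-\theta^{\rm o},\qquad r=\sqrt{\varepsilon_NV(\hat\theta^{\rm LS})},\qquad \|x\|_N=\sqrt{x^\top\Gamma_Nx}.$$

By (A2) and (A3), $r/\sqrt{\varepsilon_N}\xrightarrow{p}\sigma$ and $\xi=O_p(N^{-1/2})$. Since $V(\theta)=V(\hat\theta^{\rm LS})+\|\theta-\hat\theta^{\rm LS}\|_N^2$, the feasible set of (1) is

$$\Omega=\{\theta:\|\theta-\hat\theta^{\rm LS}\|_N\le r\}.$$

By (A1), there are constants $\alpha,\beta>0$ such that w.h.p.

$$\alpha\|x\|_1\le\|x\|_N\le\beta\|x\|_1\qquad\text{for all }x.\tag{4}$$

By (A2) and (A3), w.h.p. $r>0$ and no entry of $\hat\theta^{\rm LS}$ is zero, so that $0<w_i<\infty$. We work on these events throughout.

## Appendix B: Proof of Theorem V.1

**Lemma B.1:** Let $z_{\mathcal Z}=0$ and $a>0$, and let $\Omega$ be a convex set with $\mathcal B(z,a)\subseteq\Omega\subseteq\mathcal B(z,b)$. If

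$$b<\min_{i\in\mathcal T}|z_i|\qquad\text{and}\qquad b\max_{i\in\mathcal T}w_i<a\min_{j\in\mathcal Z}w_j,\tag{5}$$

then every minimizer $x$ of $J$ over $\Omega$ has support $\mathcal T$.

*Proof:* The first inequality gives $x_i\ne0$ for $i\in\mathcal T$. Suppose that $x_j\ne0$ for some $j\in\mathcal Z$. Let $p\in\Omega$ be $z$ with its $j$th entry replaced by $-a\,\mathrm{sgn}(x_j)$. Put $y=x+t(p-x)\in\Omega$, with $t\in(0,1)$ so small that $y_j$ has the sign of $x_j$. Then

$$|y_j|\le|x_j|-ta,\qquad |y_i|\le|x_i|\ \ (i\in\mathcal Z),\qquad |y_i|\le|x_i|+t|z_i-x_i|\ \ (i\in\mathcal T).$$

Hence $J(y)\le J(x)-t\big(aw_j-b\max_{i\in\mathcal T}w_i\big)<J(x)$, a contradiction. ∎

*Part 1.* Let $x$ solve (1). If $0\in\Omega$, then $x=0$. Otherwise $x$ lies on the boundary of $\Omega$, because a non-zero interior point can be shrunk toward $0$ to lower $J$. In both cases,

$$\|x-\hat\theta^{\rm LS}\|_N=\min\{r,\|\hat\theta^{\rm LS}\|_N\}\asymp_p\min\{\sqrt{\varepsilon_N},1\},\tag{6}$$

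where the last step uses $\theta^{\rm o}\ne0$. The error $\|x-\theta^{\rm o}\|_N$ differs from (6) by at most $\|\xi\|_N=O_p(N^{-1/2})$. By (4), this proves all the claims about $x$.

Finally, $V(\hat\theta^{\rm RE})\le V(\hat\theta^{\rm A})$, so $\hat\theta^{\rm RE}\in\Omega$. Its error bound follows because every $\theta\in\Omega$ satisfies

$$\|\theta-\theta^{\rm o}\|_2\le r\,\|\Gamma_N^{-1}\|^{1/2}+\|\xi\|_2.\tag{7}$$

Inequality (7) also gives the uniformity noted in [5, Theorem 5.1]. The rate is uniform over any set of $\theta^{\rm o}$ on which $\Gamma_N^{-1}$, $V(\hat\theta^{\rm LS})$ and $\sqrt N\xi$ are uniformly bounded in probability. For Gaussian regression with deterministic regressors, their laws do not depend on $\theta^{\rm o}$ at all.

*Part 2.* Let $N\varepsilon_N\to\infty$. Then $\|\xi\|_N\le r/2$ w.h.p., so (4) and the triangle inequality give

$$\mathcal B(\theta^{\rm o},a)\subseteq\Omega\subseteq\mathcal B(\theta^{\rm o},b),\qquad a=\frac r{2\beta},\quad b=\frac{2r}\alpha .\tag{8}$$

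Here $b\xrightarrow{p}0$ and $b/a$ is constant. Since $\hat\theta^{\rm LS}\xrightarrow{p}\theta^{\rm o}$, the weights on $\mathcal T$ have finite limits and those on $\mathcal Z$ tend to infinity, in probability. Thus (5) holds w.h.p. with $z=\theta^{\rm o}$, and Lemma B.1 gives $\mathrm{Supp}(\hat\theta^{\rm A})=\mathcal T$.

Conversely, suppose that $N\varepsilon_N\le K$ along a subsequence, and take $j\in\mathcal Z$. If $\hat\theta_j^{\rm A}=0$, then

$$|\xi_j|=|\hat\theta^{\rm LS}_j-\hat\theta^{\rm A}_j|\le r/\alpha .$$

Since $r\le2\sigma\sqrt{\varepsilon_N}$ w.h.p., along this subsequence

$$P\{\hat\theta^{\rm A}_j=0\}\le P\{\sqrt N|\xi_j|\le2\sigma\sqrt K/\alpha\}+o(1).$$

By (A3), $\sqrt N\xi_j$ has a non-degenerate Gaussian limit, so the right side converges to a number below one.

*Part 3.* By part 2, $\hat\theta^{\rm RE}=\hat\theta^{\rm or}$ w.h.p. The normal equations for $\hat\theta^{\rm or}$ are

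$$[\Gamma_N]_{\mathcal{TT}}(\hat\theta^{\rm or}-\theta^{\rm o})_{\mathcal T}=[\Gamma_N\xi]_{\mathcal T}.$$

Now (2) follows from (A1), (A3) and Slutsky's theorem. ∎

## Appendix C: Proof of Corollary V.1

Let $d=\|\hat\theta^{\rm or}-\hat\theta^{\rm LS}\|_N$, the distance from $\hat\theta^{\rm LS}$ to the subspace $\{\theta:\theta_{\mathcal Z}=0\}$. Minimizing over $\theta_{\mathcal T}$ gives

$$d^2=\xi_{\mathcal Z}^\top\big([\Gamma_N^{-1}]_{\mathcal{ZZ}}\big)^{-1}\xi_{\mathcal Z}.$$

As $M=\Gamma^{-1}$, it follows that $d^2/r^2\xrightarrow{d}\chi_k^2/c$.

Support recovery requires $\Omega$ to meet the subspace, that is, $d\le r$. Conversely, fix $\delta\in(0,1)$. If $d\le(1-\delta)r$, the inclusions of Lemma B.1 hold with $z=\hat\theta^{\rm or}$, $a=\delta r/\beta$ and $b=2r/\alpha$. Since $\hat\theta^{\rm or}\xrightarrow{p}\theta^{\rm o}$, condition (5) holds w.h.p. as before.

All limit points of the recovery probability therefore lie between $P\{\chi_k^2\le(1-\delta)^2c\}$ and $P\{\chi_k^2\le c\}$. Letting $\delta\to0$ completes the proof. ∎

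## Appendix D: Proof of Theorem V.2

Hypothesis (S2) is (A3). It also implies that $1/\hat A$ is stable w.h.p. and, together with (S1), that $\|F_N-F_{\rm o}\|_\infty\xrightarrow{p}0$.

We use the law of large numbers for quasi-stationary signals [1, Theorems 2.3 and 2B.1]: for signals obtained from $u$ and $e$ by fixed stable filters, sample second moments converge almost surely to the limits of their expectations. If $v_t$ is such a signal, Parseval's identity gives

$$\frac1N\sum_{t=1}^N\big[(F_N-F_{\rm o})v_t\big]^2\le\|F_N-F_{\rm o}\|_\infty^2\cdot\frac1N\sum_{t=1}^Nv_t^2\xrightarrow{p}0.$$

The inequality holds for each realization, so it does not matter that $F_N$ depends on the data. By the Cauchy–Schwarz inequality, we may replace $F_N$ by $F_{\rm o}$ when computing the limits of $\Gamma_N$ and $V(\theta^{\rm o})$.

Now $F_{\rm o}\varphi_t=\psi_t+\nu_t$, where $\nu_t=-A_{\rm o}^{-1}[e_{t-1}\ \cdots\ e_{t-n_a}\ \ 0\ \cdots\ 0]^\top$ has zero mean and is independent of $\psi_t$. Thus

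$$\Gamma_N\xrightarrow{p}\Gamma=\Psi+\Delta\succ0,\qquad \Delta=\lim_{t\to\infty}\mathrm E\{\nu_t\nu_t^\top\},\tag{9}$$

which is (A1). Also, $F_{\rm o}(y_t-\varphi_t^\top\theta^{\rm o})=e_t$. Hence $V(\hat\theta^{\rm LS})=V(\theta^{\rm o})-\|\xi\|_N^2\xrightarrow{p}\sigma^2$, which is (A2).

The same Parseval bound, applied to the filters $F_N$ and $F_N\hat B/\hat A$ acting on $u$, gives $\Psi_N\xrightarrow{p}\Psi$. For the modified re-estimation, the proof of part 3 applies with $\Psi_N$ in place of $\Gamma_N$. The resulting covariance is

$$\sigma^2\Psi_{\mathcal{TT}}^{-1}[\Psi\Psi^{-1}\Psi]_{\mathcal{TT}}\Psi_{\mathcal{TT}}^{-1}=\sigma^2\Psi_{\mathcal{TT}}^{-1}.\qquad∎$$
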